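\documentclass[11pt]{article}

\usepackage[margin=20truemm]{geometry}
\usepackage{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Almost sure existence of Firth's modified estimates\\ in exponential families with bounded sufficient statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the canonical parameter of an exponential family, Firth's modified estimator maximizes the likelihood multiplied by Jeffreys' prior.
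The known existence proofs for binomial regression depend on the boundedness of the likelihood.
We prove that the estimate exists almost surely in every minimal full exponential family with a bounded sufficient statistic, at every sample size, even when the likelihood is unbounded with probability one.
The proof rests on an inequality, valid in all regular exponential families, that bounds the penalized likelihood by an integral of the likelihood over the mean parameter.
We also prove a converse.
Multiplying the likelihood by a positive, continuous, nondecreasing function $g$ of Jeffreys' density gives the same guarantee if and only if $g(s)=O(s)$ as $s\to0$.
Thus the bias-reducing power $1/2$ of the information determinant is exactly the smallest power that ensures existence in all these families.
No unbounded convex support admits such a guarantee.
The existence theorem extends to Jeffreys-prior penalization of incompletely observed bounded families, including von Mises--Fisher mixtures, provided that the information is nonsingular at some parameter value.
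In finite mixtures of a bounded family with nonsingular information at the true parameter, the fitted distribution converges in total variation at the rate $(\log n/n)^{1/2}$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

In a regular exponential family, the maximum likelihood estimate exists if and only if the sufficient statistic falls in the interior of its convex support (\cite{BN1978}).
Separation in logistic regression is the best-known way for this condition to fail (\cite{Albert1984}); see \cite{Geyer2009} and \cite{Sablica2026} for the geometry of more general models.
For discrete data, the likelihood then approaches a finite supremum that it does not attain.
For continuous data, it may tend to infinity.
This happens with probability one for a Bingham distribution on the unit sphere of $\R^d$ with fewer than $d$ observations.
Among models with latent variables, it happens at every sample size for mixtures of von Mises--Fisher distributions (\cite{Ng2020}).

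\cite{Firth1993} showed that adding one half of the log-determinant of the Fisher information to the log-likelihood removes the leading bias in estimating the canonical parameter of a full exponential family.
Much of the popularity of the method comes from a second property: it gives finite estimates when maximum likelihood does not.
For this purpose it has been used in binomial logistic regression (\cite{Heinze2002}), multinomial logistic regression (\cite{Bull2002}), and Poisson regression (\cite{Joshi2022}).

The bias property holds for exponential families in general, whereas finiteness has been examined one model at a time.
For binomial regression with a full-rank design, \cite{Kosmidis2021} showed that the information determinant vanishes along divergent paths.
\cite{Ogawa2023} proved that it vanishes uniformly over directions, and deduced that the maximizers form a nonempty bounded set.
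These arguments conclude because the likelihood is at most one, and they work for any positive power of the determinant.
When the likelihood is unbounded, its growth must be compared with the decay of the penalty, and both depend on the fine structure of the model.
It is therefore not evident whether existence is a general property of Firth's method, or whether the power $1/2$ has anything to do with it.

We answer both questions.
In Section \ref{sec:main}, we show that Firth's modified estimate exists almost surely in every minimal full exponential family with a bounded sufficient statistic.
For regular families with unbounded statistics, we give a sufficient condition and identify the only way in which existence can fail outside a null set.
In Section \ref{sec:sharp}, we determine all continuous nondecreasing functions of the information determinant that share the guarantee for bounded families.
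Up to a constant factor near zero, Jeffreys' prior is the weakest penalty among them.
We also show that neither boundedness nor the exceptional null set can be dispensed with.
In Section \ref{sec:incomplete}, we treat incompletely observed bounded families and obtain existence and a rate of convergence under nonsingularity conditions on the information.

\section{Existence guarantee in the exponential family case}
\label{sec:main}

Let $Z$ be the data and $T=T(Z)\in\R^p$ a statistic.
Suppose that the distribution $P_\theta$ of $Z$ has density $f_\theta(T)$ with respect to $P_0$, where
\begin{equation*}
 f_\theta(t)=\exp\{\theta^\top t-\psi(\theta)\},\qquad
 \psi(\theta)=\log\int e^{\theta^\top t}\mu(dt),
\end{equation*}
and $\mu$ is the distribution of $T$ under $P_0$.
Taking the base measure to be a member of the family only translates the canonical parameter.
Here $T$ is the statistic of the whole sample, so the observations need not be independent or identically distributed.
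Throughout, the family is \emph{full}, with parameter space $\Theta=\{\theta:\psi(\theta)<\infty\}$; \emph{regular}, meaning that $\Theta$ is open; and \emph{minimal}, meaning that $\mu$ is not concentrated on a hyperplane.
If $T$ is bounded, then $\Theta=\R^p$ and regularity is automatic.
All $P_\theta$ have the same null sets, so the phrase ``almost surely'' is unambiguous.

Let $C$ be the closed convex hull of the support of $\mu$, and let $M$ be its interior.
The mean map $\tau(\theta)=\nabla\psi(\theta)=\E_\theta T$ is a diffeomorphism from $\Theta$ onto $M$ (\cite{Brown1986}, Theorem 3.6).
We denote its inverse by $\vartheta$.
The Fisher information is $I(\theta)=\Cov_\theta(T)$, and Jeffreys' density is $J(\theta)=|I(\theta)|^{1/2}$, where $|\cdot|$ denotes the determinant.
For an observed value $t$ of $T$, Firth's modified estimate is a maximizer over $\Theta$ of
\begin{equation*}
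 l^*(\theta):=\log f_\theta(t)+\frac12\log|I(\theta)|=\log\{f_\theta(t)J(\theta)\}.
\end{equation*}
Every maximizer solves the modified score equation $\nabla l^*(\theta)=0$.
We say that a sequence in $\Theta$ \emph{diverges} if it eventually stays outside each compact subset of $\Theta$.

Our main theorem is as follows.

\begin{theorem}
\label{the:existence}
\leavevmode
\begin{enumerate}
\item[(i)] If $T$ is bounded, then almost surely $l^*(\theta)\to-\infty$ as $\|\theta\|\to\infty$, and the set of maximizers of $l^*$ is nonempty and compact.
\item[(ii)] Whether or not $T$ is bounded, suppose that $t\in C$ satisfies
\begin{equation}
 \label{eq:proper}
 \int_M f_{\vartheta(m)}(t)\,dm<\infty .
\end{equation}
Then $l^*\to-\infty$ along every divergent sequence, and the set of maximizers of $l^*$ is nonempty and compact.
\item[(iii)] Whether or not $T$ is bounded, almost surely $l^*(\theta_k)\to-\infty$ for all divergent sequences $(\theta_k)$ such that $\sup_k\E_{\theta_k}\|T\|^2<\infty$.
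\end{enumerate}
\end{theorem}

Condition \eqref{eq:proper} says that a flat prior on the mean parameter gives a proper posterior.
Part (iii) implies that, outside a null set, the estimate can fail to exist only if the second moment of $T$ tends to infinity along every maximizing sequence.

The proof uses Kullback--Leibler neighborhoods in the mean parameter.
For $m\in M$, let
\[
 \psi^*(m)=\sup_{\eta\in\Theta}\{\eta^\top m-\psi(\eta)\}=\vartheta(m)^\top m-\psi(\vartheta(m)),
\]
and define
\begin{equation*}
 D_\theta(m):=\operatorname{KL}(P_{\vartheta(m)}\,\|\,P_\theta)=\psi^*(m)-\theta^\top m+\psi(\theta),
 \qquad
 S_\theta:=\{m\in M:D_\theta(m)<1\}.
\end{equation*}
The function $D_\theta$ is nonnegative, smooth and convex, with $\nabla D_\theta(m)=\vartheta(m)-\theta$.
Hence $S_\theta$ is open and convex.
It is also bounded, because $D_\theta(m)\ge v^\top m-\psi(\theta+v)+\psi(\theta)$ for all $v$ in a neighborhood of $0$.
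We write
\[
 \cE_\theta:=\{\tau(\theta)+I(\theta)^{1/2}u:\|u\|\le1\},\qquad c_p:=(4e)^p/\omega_p,
\]
where $\omega_p$ is the volume of the unit ball in $\R^p$.

\begin{proof}[Proof of Theorem \ref{the:existence}]
We begin with (ii).
Let $(\theta_k)$ diverge.
Lemma \ref{lem:key} below, with $\cB=\R^p$, gives
\[
 \exp\{l^*(\theta_k)\}\le c_p\int_{S_{\theta_k}}f_{\vartheta(m)}(t)\,dm .
\]
By Lemma \ref{lem:escape}, each $m\in M$ belongs to $S_{\theta_k}$ for only finitely many $k$.
The right-hand side therefore tends to zero by \eqref{eq:proper} and dominated convergence.
Since $l^*$ is continuous, it follows that $\{\theta\in\Theta:l^*(\theta)\ge l^*(0)\}$ is compact.
The maximizers form a nonempty closed subset of this set.

If $T$ is bounded, Tonelli's theorem gives
\[
 \int\int_M f_{\vartheta(m)}(t)\,dm\,\mu(dt)=\vol(C)<\infty .
\]
Thus \eqref{eq:proper} holds for $\mu$-almost every $t$, and (i) follows from (ii).

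For (iii), let $\cB_R$ be the open ball of radius $R$ about the origin.
By Tonelli's theorem again, $\mu$-almost every $t$ satisfies $\int_{M\cap\cB_R}f_{\vartheta(m)}(t)\,dm<\infty$ for all positive integers $R$.
Fix such a $t\in C$.
If the second moments along $(\theta_k)$ are bounded, some $\cB_R$ contains $t$ and all the ellipsoids $\cE_{\theta_k}$.
We then argue as in (ii), using Lemma \ref{lem:key} with $\cB=\cB_R$.
\end{proof}

\begin{lemma}
\label{lem:key}
Let $\theta\in\Theta$ and $t\in C$, and let $\cB\subset\R^p$ be an open convex set containing $t$ and $\cE_\theta$. Then
\begin{equation}
 \label{eq:key}
 f_\theta(t)J(\theta)\le c_p\int_{S_\theta\cap\cB}f_{\vartheta(m)}(t)\,dm .
\end{equation}
\end{lemma}

\begin{proof}
Write $S=S_\theta\cap\cB$, $D=D_\theta$, $\tau=\tau(\theta)$ and $I=I(\theta)$.
Expectations are taken under $P_\theta$.
The set $S$ is bounded, open and convex, and it contains $\tau$.

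First, we show that
\begin{equation}
 \label{eq:volume}
 \omega_pJ(\theta)\le4^p\vol(S).
\end{equation}
Fix a unit vector $u$ and put $G=u^\top I^{-1/2}(T-\tau)$, so that $\E G=0$ and $\E G^2=1$.
The positive and negative parts of $G$ satisfy $\E G_+=\E G_-\le1/2$ and $\Var(G_\pm)\le1$.
Hence the variables $H_\pm=1+G_\pm-\E G_\pm$ satisfy
\[
 H_\pm\ge\frac12,\qquad \E H_\pm=1,\qquad \E H_\pm^2\le2 .
\]
Let $m_\pm=\E(TH_\pm)$.
These points are the means of distributions equivalent to $\mu$, so they lie in $M$.
By the nonnegativity of the Kullback--Leibler divergence of $H_\pm\,dP_\theta$ from $P_{\vartheta(m_\pm)}$, and then by Jensen's inequality,
\[
 D(m_\pm)=\E\left\{H_\pm\log\frac{f_{\vartheta(m_\pm)}(T)}{f_\theta(T)}\right\}
 \le\E(H_\pm\log H_\pm)\le\log\E H_\pm^2\le\log2<1 .
\]
Moreover, for every unit vector $v$,
\[
 v^\top I^{-1/2}(m_\pm-\tau)=\Cov(v^\top I^{-1/2}T,\,G_\pm)\le1,
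\]
so $m_\pm\in\cE_\theta\subset\cB$.
Thus $m_+$ and $m_-$ belong to $S$, and $m_+-m_-=\E(TG)=I^{1/2}u$.
Since $u$ was arbitrary, the convex set $S-S$ contains $\cE_\theta-\tau$, whose volume is $\omega_pJ(\theta)$.
The inequality of \cite{Rogers1957} states that $\vol(K-K)\le\binom{2p}{p}\vol(K)$ for every convex body $K\subset\R^p$.
Applying it to the closure of $S$ proves \eqref{eq:volume}.

Second, we show that
\begin{equation}
 \label{eq:parts}
 \int_S\nabla D(m)^\top(m-t)\,dm\le p\vol(S).
\end{equation}
We use polar coordinates centered at $t$.
For a unit vector $u$, the set $\{r>0:t+ru\in S\}$ is either empty or a bounded interval $(r_0,r_1)$.
On this interval, $h(r)=1-D(t+ru)$ is concave and takes values in $(0,1]$.
Suppose that $r_0>0$.
Then $t+r_0u$ lies strictly between $t\in C\cap\cB$ and a point of $M\cap\cB$, and hence lies in $M\cap\cB$.
It does not lie in $S$, so $h(r_0+)=0$ by the continuity of $D$ on $M$.
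Therefore $h(r_0+)r_0^p=0$ whether or not $r_0$ is positive, and integration by parts gives
\[
 \int_{r_0}^{r_1}\{-rh'(r)\}r^{p-1}dr
 =-h(r_1-)r_1^p+p\int_{r_0}^{r_1}h(r)r^{p-1}dr
 \le p\int_{r_0}^{r_1}r^{p-1}dr .
\]
At $m=t+ru$ we have $-rh'(r)=\nabla D(m)^\top(m-t)$, so integration over $u$ yields \eqref{eq:parts}.
All the integrals converge absolutely, because $S$ is bounded and concavity gives $\int_{r_0}^{r_1}|h'(r)|\,dr\le2$.

Finally, the definitions of $f_\theta$ and $D$ give
\[
 \log\frac{f_{\vartheta(m)}(t)}{f_\theta(t)}=D(m)-\nabla D(m)^\top(m-t).
\]
By $D\ge0$ and \eqref{eq:parts}, the average of this function over $S$ is at least $-p$.
Jensen's inequality then shows that
\[
 \int_Sf_{\vartheta(m)}(t)\,dm\ge e^{-p}\vol(S)f_\theta(t).
\]
Combining this with \eqref{eq:volume} proves \eqref{eq:key}.
\end{proof}

\begin{lemma}
\label{lem:escape}
For each $m\in M$, the set $\{\theta\in\Theta:m\in S_\theta\}$ is contained in a compact subset of $\Theta$.
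\end{lemma}

\begin{proof}
The set is contained in $K=\{\theta\in\R^p:\psi(\theta)-\theta^\top m\le1-\psi^*(m)\}$.
We have $K\subset\Theta$, and $K$ is closed because $\psi$ is lower semicontinuous on $\R^p$ by Fatou's lemma.
Choose $\varepsilon>0$ so that the closed ball of radius $\varepsilon$ about $m$ lies in $M$, and let $b$ be the maximum of $\psi^*$ on this ball.
For $\theta\in\Theta\setminus\{0\}$, the definition of $\psi^*$ at $m+\varepsilon\theta/\|\theta\|$ gives $\psi(\theta)-\theta^\top m\ge\varepsilon\|\theta\|-b$.
Hence $K$ is bounded.
\end{proof}

If $T$ takes finitely many values, Theorem \ref{the:existence}(i) applies to every possible data set.
This recovers the logistic regression theorem of \cite{Ogawa2023}, in which minimality is the full-rank condition on the design.
It also covers multinomial and conditional logistic regression, Ising models, and exponential random graph models in their minimal canonical parametrizations.
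The main new content concerns continuous and mixed data, for which the likelihood may be unbounded.
Examples are the von Mises--Fisher, Bingham and Fisher--Bingham families, their canonical regression models, and log-spline densities with fixed knots on a compact interval.
Part (ii) reaches some unbounded statistics as well.

\begin{corollary}
\label{cor:poisson}
Consider a Poisson process with intensity measure $\exp\{\theta^\top x(s)\}\lambda(ds)$, where $\lambda$ is a finite measure, $x$ is bounded, and $\int xx^\top d\lambda$ is nonsingular.
Then the set of Firth's modified estimates is almost surely nonempty and compact.
\end{corollary}

\begin{proof}
The statistic $T$ is the sum of $x$ over the points of the process, and the family is minimal with $\Theta=\R^p$.
The number $N$ of points is Poisson with mean $\rho=\int e^{\theta^\top x}d\lambda\ge\|\tau(\theta)\|/b$, where $b=\sup_s\|x(s)\|$.
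Since $\rho^ke^{-\rho}/k!\le2^ke^{-\rho/2}$, for each $k\ge0$ we have
\[
 \E_0\left[1_{\{N=k\}}\int_Mf_{\vartheta(m)}(T)\,dm\right]
 =\int_MP_{\vartheta(m)}(N=k)\,dm
 \le2^k\int_{\R^p}e^{-\|m\|/(2b)}dm<\infty .
\]
Thus \eqref{eq:proper} holds almost surely.
\end{proof}

We are not aware of an earlier existence theorem for Firth's modified estimate in general exponential families, or of an earlier form of \eqref{eq:key}.
Its ingredients have precedents in convex geometry.
\cite{Klartag2006} used the identity $\int|I(\theta)|\,d\theta=\vol(C)$ to study exponential tilts of the uniform distribution on a convex body.
Level sets of $\psi^*$ were compared with bodies defined by moments in \cite{Latala2008}, and \eqref{eq:parts} is a variant of an integration-by-parts inequality for log-concave densities in \cite{Cordero2015}.
Lemma \ref{lem:key} requires no density, log-concavity or moment comparison for $\mu$.

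Integrating \eqref{eq:key} over $t$ gives
\begin{equation}
 \label{eq:shtarkov}
 \int\sup_{\theta\in\Theta}\{f_\theta(t)J(\theta)\}\,\mu(dt)\le c_p\vol(C).
\end{equation}
In contrast, the Shtarkov integral $\int\sup_\theta f_\theta\,d\mu$ and the total mass of Jeffreys' prior can both be infinite when $C$ is bounded; see \cite{Grunwald2009} for the one-dimensional theory.
The order $c_p^{1/p}\asymp\sqrt p$ cannot be improved.
Indeed, for the uniform distribution on the vertices of a simplex, the left-hand side of \eqref{eq:shtarkov} is at least $J(0)=p!\,(p+1)^{-(p+1)/2}\vol(C)$.

\section{Sharpness of the existence guarantee}
\label{sec:sharp}

We first ask whether a weaker penalty would suffice.
For a continuous nondecreasing function $g:(0,\infty)\to(0,\infty)$, let
\[
 l_g(\theta):=\log f_\theta(t)+\log g(J(\theta)).
\]
Firth's method corresponds to $g(s)=s$.
The penalties $a\log|I(\theta)|$ with $a>0$, studied by \cite{Kosmidis2021}, correspond to $g(s)=s^{2a}$.

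\begin{theorem}
\label{the:sharp}
The following conditions are equivalent.
\begin{enumerate}
\item[(a)] $\limsup_{s\downarrow0}g(s)/s<\infty$.
\item[(b)] In every family with bounded $T$, the function $l_g$ almost surely has a maximizer.
\end{enumerate}
If (a) fails, there is a four-dimensional family with bounded $T$ such that, for an independent and identically distributed sample of any size, $\sup_\theta l_g(\theta)=\infty$ with positive probability.
In particular, the penalty $a\log|I(\theta)|$ has property (b) if and only if $a\ge1/2$.
\end{theorem}

\begin{proof}
If $T$ is bounded, so is $J$.
Under (a), there is therefore a constant $c$ such that $g(J(\theta))\le cJ(\theta)$ for all $\theta$.
By Theorem \ref{the:existence}(i), the continuous function $l_g$ almost surely tends to $-\infty$ as $\|\theta\|\to\infty$.
This proves (b).

Suppose that (a) fails.
Let $\mu$ and $\Gamma$ be as in Lemma \ref{lem:circles}, and let $f_\theta$, $\psi$, $\tau$, $I$ and $J$ refer to that three-dimensional family.
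Consider the family on $\R^3\times\R$ generated by
\[
 \tfrac12\delta_0+\tfrac12(\mu\otimes\delta_1).
\]
At the parameter $(\theta,-\psi(\theta))$, its density is $1$ at the origin and $f_\theta(t)$ at $(t,1)$.
Its statistic is then distributed as $(UT,U)$, where $U$ is Bernoulli with mean $1/2$ and is independent of $T$, whose law is $f_\theta\,d\mu$.
A linear map of determinant one transforms this vector into $(U\{T-\tau(\theta)\},U)$, which has a block diagonal covariance matrix with blocks $I(\theta)/2$ and $1/4$.
Jeffreys' density for $n$ observations therefore equals $n^2J(\theta)/\sqrt{32}\ge J(\theta)/6$.

With positive probability, the first observation is $(t,1)$ for some $t\in\Gamma$ and all the others are at the origin.
On this event, the value of $\exp(l_g)$ at $(\theta,-\psi(\theta))$ is at least $f_\theta(t)g(J(\theta)/6)$.
By Lemma \ref{lem:circles}, this is unbounded in $\theta$.
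\end{proof}

The threshold can also be seen in a classical model.
For one von Mises--Fisher observation $t$ on the unit sphere of $\R^p$, we have $f_{\kappa t}(t)\asymp\kappa^{(p-1)/2}$ and $|I(\kappa t)|\asymp\kappa^{-(p+1)}$ as $\kappa\to\infty$.
Hence every power $a<(p-1)/\{2(p+1)\}$ fails, and this bound tends to $1/2$ as $p$ grows.
Theorem \ref{the:sharp} shows that there is no margin even in a fixed dimension, not even for a logarithmic factor.

Next, we consider the support.
Together with Theorem \ref{the:existence}(i), the following proposition shows that a convex support guarantees almost sure existence if and only if it is bounded.

\begin{proposition}
\label{prop:unbounded}
Let $C\subset\R^p$ be an unbounded closed convex set with nonempty interior.
There is a family with convex support $C$ and $\Theta=\R^p$ such that $\sup_\theta l^*(\theta)=\infty$ for every independent and identically distributed sample of every size.
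\end{proposition}

\begin{proof}
After translating $T$, we may assume that $C$ contains a ray $\{Ru:R\ge0\}$ with $\|u\|=1$.
Let $\nu_0$ be the restriction of the standard normal distribution to $C$, and put
\[
 \nu=\nu_0+\sum_{k\ge1}e^{-kR_k}\delta_{R_ku},\qquad \mu=\nu/\nu(\R^p),
\]
where the numbers $R_k\ge k$ are chosen recursively below.
The convex support is $C$.
We have $\Theta=\R^p$, because $\sum_k\exp\{(\theta^\top u-k)R_k\}$ converges for every $\theta$.

Let $\theta_k=ku$.
Under the measure $e^{\theta_k^\top x}\nu(dx)$, the $k$th atom has mass one, and the later atoms have total mass at most one.
The remaining mass, say $A_k$, depends only on $R_1,\dots,R_{k-1}$.
For an independent copy $T'$ of $T$, we have
\begin{equation}
 \label{eq:pair}
 \Cov(T)=\tfrac12\E\{(T-T')(T-T')^\top\}.
\end{equation}
Keeping only the pairs in which one member is the $k$th atom and the other comes from $\nu_0$, we obtain
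\[
 I(\theta_k)\succeq\frac1{(A_k+2)^2}\int(x-R_ku)(x-R_ku)^\top e^{\theta_k^\top x}\nu_0(dx).
\]
The integral equals $a_k\{\Sigma_k+(\bar x_k-R_ku)(\bar x_k-R_ku)^\top\}$, where $a_k$, $\bar x_k$ and $\Sigma_k$ are the mass, mean and covariance matrix of $e^{\theta_k^\top x}\nu_0(dx)$.
Since $\Sigma_k$ is positive definite, the determinant of this lower bound tends to infinity with $R_k$.
We can thus choose $R_k$ so that $J(\theta_k)\ge e^{k^2}(A_k+2)^k$, whatever the later choices are.
For $n$ observations with sum $t$, it follows that
\[
 \exp\{l^*(\theta_k)\}\ge e^{-k\|t\|}\left\{\frac{\nu(\R^p)}{A_k+2}\right\}^ne^{k^2}(A_k+2)^k\to\infty
 \quad\textnormal{as }k\to\infty. \qedhere
\]
\end{proof}

Finally, the null set in Theorem \ref{the:existence}(i) cannot be removed.
Let $\mu$ be uniform on $[0,1]$ and let $t=1$.
For $\theta>0$, put $q=e^{-\theta}$ and $x=f_\theta(1)=\theta/(1-q)$.
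Then $I(\theta)=\theta^{-2}-q/(1-q)^2$, and so
\[
 \exp\{2l^*(\theta)\}=\frac{1-qx^2}{(1-q)^2}.
\]
This tends to one as $\theta\to\infty$, but it is always less than one, because $x^2\ge(1+\theta/2)^2>2-q$.
For $\theta\le0$, we have $f_\theta(1)\le1$ and $J(\theta)\le1/2$.
Hence $l^*$ has no maximizer.

\section{Models specified with incomplete observations}
\label{sec:incomplete}

In this section $T$ is bounded, and we observe only a measurable function $Y$ of $Z$.
The complete data $Z$ may include auxiliary random variables whose distribution does not depend on $\theta$.
Let $Q_\theta$ be the distribution of $Y$, and let $\mu_y$ be a regular conditional distribution of $T$ given $Y=y$ under $P_0$, chosen to be concentrated on $C$.
The density of $Q_\theta$ with respect to $Q_0$ is
\[
 q_\theta(y)=\int f_\theta(t)\,\mu_y(dt),
\]
which is positive and smooth in $\theta$.
The score is $\E_\theta(T\mid Y)-\tau(\theta)$, so the Fisher information of $Y$ satisfies
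\begin{equation}
 \label{eq:loss}
 I_Y(\theta)=\Cov_\theta\{\E_\theta(T\mid Y)\}\preceq I(\theta).
\end{equation}
It is continuous in $\theta$ by bounded convergence.
We consider
\[
 l_Y^*(\theta):=\log q_\theta(y)+\frac12\log|I_Y(\theta)|,
\]
with $\log0=-\infty$.
Since $(Q_\theta)$ need not be an exponential family, this Jeffreys-prior penalization is in general not Firth's bias correction.

\begin{theorem}
\label{the:incomplete}
Suppose that $T$ is bounded and that $I_Y(\theta)$ is nonsingular for at least one $\theta$.
Then the set of maximizers of $l_Y^*$ is almost surely nonempty and compact.
\end{theorem}

\begin{proof}
Integrating \eqref{eq:key} with $\cB=\R^p$ against $\mu_y$ and using \eqref{eq:loss}, we obtain
\begin{equation}
 \label{eq:keyY}
 q_\theta(y)|I_Y(\theta)|^{1/2}\le c_p\int_{S_\theta}q_{\vartheta(m)}(y)\,dm .
\end{equation}
The integral $\int_Mq_{\vartheta(m)}(Y)\,dm$ has expectation $\vol(C)$ under $Q_0$, so it is almost surely finite.
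When it is finite, Lemma \ref{lem:escape} and dominated convergence show that the left-hand side of \eqref{eq:keyY} tends to zero as $\|\theta\|\to\infty$.
That side is continuous, nonnegative, and positive somewhere, and the conclusion follows.
\end{proof}

Finite mixtures are the principal example.
Let the components have densities $\exp\{\beta_j^\top s(y)-\psi_0(\beta_j)\}$, $j=1,\dots,k$, from a minimal family with bounded statistic $s$.
Let $\alpha\in\R^{k-1}$ be the baseline-category logits of the mixing weights.
Draw a label $L$ and, independently, one variable $Y^{(j)}$ from each component.
These variables form a full exponential family with a bounded statistic and canonical parameter $\theta=(\alpha,\beta_1,\dots,\beta_k)$, and $Y=Y^{(L)}$ follows the mixture.
The same device of drawing all potential outcomes covers latent class models, mixtures of logistic regressions, and finite hidden Markov models, each in its logit parametrization.

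For von Mises--Fisher mixtures, $I_Y(\theta)$ is nonsingular whenever the $\beta_j$ are distinct.
Indeed, singularity would give a nontrivial relation $\sum_j(a_j+b_j^\top y)e^{\beta_j^\top y}=0$ on the sphere.
On a generic great circle parametrized by $z=e^{i\phi}$, the exponentials become $\exp(\bar\gamma_jz+\gamma_j/z)$ with distinct complex numbers $\gamma_j$.
Such functions are linearly independent over the rational functions of $z$, which forces all $a_j$ and $b_j$ to vanish.
Thus Theorem \ref{the:incomplete} applies to these mixtures, although their likelihood is unbounded for every sample when $k\ge2$.

An estimate that exists might still be a spurious fit to a few observations.
The local form of \eqref{eq:keyY} excludes this in large samples.
Let $Y_1,\dots,Y_n$ be independent with distribution $Q_{\theta_0}$, and let $C$, $D_\theta$ and $I_Y$ refer to a single observation.
For a countable class $\cA$ of events, write $d_\cA(Q,Q')=\sup_{A\in\cA}|Q(A)-Q'(A)|$.

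\begin{theorem}
\label{the:rate}
Suppose that $T$ is bounded, that $J_0:=|I_Y(\theta_0)|^{1/2}>0$, and that $\cA$ has finite Vapnik--Chervonenkis dimension $v$.
For every $n\ge1$ and $\varepsilon>0$, outside an event of probability at most
\[
 8\left\{1+\frac{c_pn^{p/2}\vol(C)}{J_0}\right\}(n+1)^ve^{-n\varepsilon^2/32},
\]
every maximizer $\hat\theta_n$ of the Jeffreys-prior penalized likelihood satisfies $d_\cA(Q_{\hat\theta_n},Q_{\theta_0})\le2\varepsilon+n^{-1/2}$.
In particular, for the finite mixtures above with fixed $k$ and $J_0>0$, the total variation distance between $Q_{\hat\theta_n}$ and $Q_{\theta_0}$ is almost surely $O\{(\log n/n)^{1/2}\}$.
\end{theorem}

\begin{proof}
Let $\hat Q_n$ be the empirical distribution and $L_n(\theta)=\prod_iq_\theta(Y_i)$.
The Vapnik--Chervonenkis inequality and Sauer's lemma (\cite{Devroye1996}, Chapters 12 and 13) state that, under sampling from any distribution $Q$, the event $d_\cA(Q,\hat Q_n)>\varepsilon$ has probability at most
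\[
 \delta:=8(n+1)^ve^{-n\varepsilon^2/32}.
\]
Define
\[
 W=\int_M1_{\{d_\cA(Q_{\vartheta(m)},\hat Q_n)>\varepsilon\}}\frac{L_n(\vartheta(m))}{L_n(\theta_0)}\,dm .
\]
A change of measure for each $m$ gives $\E_{\theta_0}W\le\delta\vol(C)$.
By Markov's inequality, outside an event of the stated probability, we have both
\begin{equation}
 \label{eq:good}
 c_pn^{p/2}W<J_0\qquad\textnormal{and}\qquad d_\cA(Q_{\theta_0},\hat Q_n)\le\varepsilon .
\end{equation}

We now apply \eqref{eq:keyY} to the whole sample.
The mean parameter, the information and the divergence are each multiplied by $n$.
After rescaling the variable of integration, we find that every maximizer satisfies
\[
 L_n(\theta_0)J_0\le L_n(\hat\theta_n)|I_Y(\hat\theta_n)|^{1/2}
 \le c_pn^{p/2}\int_{\{m\in M:\,D_{\hat\theta_n}(m)<1/n\}}L_n(\vartheta(m))\,dm .
\]
Under \eqref{eq:good}, the domain of this integral must contain a point $m$ with $d_\cA(Q_{\vartheta(m)},\hat Q_n)\le\varepsilon$.
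For this point, Pinsker's inequality gives $d_\cA(Q_{\vartheta(m)},Q_{\hat\theta_n})\le n^{-1/2}$.
The first assertion follows from the triangle inequality.

For mixtures, we follow \cite{Yatracos1985} and let $\cA$ consist of the sets $\{q_\theta>q_{\theta'}\}$ with rational $\theta$ and $\theta'$.
Because $\theta\mapsto Q_\theta$ is continuous in total variation, $d_\cA$ equals the total variation distance on the model.
Each set in $\cA$ is the inverse image under $s$ of a set of the form $\{x:\sum_{j=1}^{2k}a_je^{b_j^\top x}>0\}$.
These sets form a definable family in the real exponential field, which is o-minimal (\cite{Wilkie1996}), and every definable family in an o-minimal structure has finite Vapnik--Chervonenkis dimension (\cite{Laskowski1992}).
We take $\varepsilon=K(\log n/n)^{1/2}$ with $K$ large enough that the probabilities are summable, and apply the Borel--Cantelli lemma.
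\end{proof}

Bounding $W$ by averaging the error of a test over a prior is the idea of \cite{Schwartz1965}.
Lemma \ref{lem:key} makes it applicable to a global maximizer.
\cite{Grazian2018} used the comparison \eqref{eq:loss} in their study of the propriety of Jeffreys' prior for mixtures.
\cite{Ng2020} obtained consistency for von Mises--Fisher mixtures with penalties on the concentration parameters that are designed for that model.
Theorems \ref{the:incomplete} and \ref{the:rate} use one penalty, with no tuning constant, for mixtures of any bounded family.
They do not cover normal mixtures, whose sufficient statistics are unbounded.

\appendix
\renewcommand{\thesection}{Appendix \Alph{section}}
\renewcommand{\thetheorem}{\Alph{section}.\arabic{theorem}}
\setcounter{theorem}{0}

\section{Lemma used in the proof of Theorem \ref{the:sharp}}

The family below is supported on circles in $\R^3$.
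Concentrating mass on a short arc increases the likelihood and decreases one standard deviation by the same factor.
The other circles are weighted so that the remaining factor of Jeffreys' density tends to zero as slowly as we wish.

\begin{lemma}
\label{lem:circles}
Let $g:(0,\infty)\to(0,\infty)$ be nondecreasing with $\limsup_{s\downarrow0}g(s)/s=\infty$.
There are a compactly supported probability measure $\mu$ on $\R^3$, not concentrated on a plane, and a set $\Gamma$ with $\mu(\Gamma)\ge1/3$, such that
\[
 \sup_{\theta\in\R^3}f_\theta(t)\,g(J(\theta)/6)=\infty\qquad\textnormal{for every }t\in\Gamma .
\]
\end{lemma}

\begin{proof}
For $\kappa>0$, let $b(\kappa)=(2\pi)^{-1}\int_{-\pi}^\pi e^{\kappa\cos\phi}d\phi$ and $A(\kappa)=b'(\kappa)/b(\kappa)$.
Under the von Mises density proportional to $e^{\kappa\cos\phi}$, we have $\E\cos\phi=A(\kappa)$ and, by integration by parts, $\E\sin^2\phi=A(\kappa)/\kappa$.
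The function $A$ increases to one, and $b(\kappa)\sim e^\kappa/\sqrt{2\pi\kappa}$ as $\kappa\to\infty$.
The inequalities $1-\cos\phi\ge2\phi^2/\pi^2$ and $\cos\phi\le1$ on $[-\pi,\pi]$ give, respectively,
\begin{equation}
 \label{eq:bessel}
 b(\kappa)\le e^\kappa/\sqrt\kappa,\qquad b(r\kappa)\le e^{2\kappa}b(\kappa)\quad(r=2,3).
\end{equation}

Put $\kappa_0=0$, and for $k\ge1$ and $r=2,3$ put
\[
 z_k=4^{-k},\qquad
 w_{k,r}=\frac{e^{\kappa_k/2}b(\kappa_k)}{b(r\kappa_k)},\qquad
 s_k=\frac{z_k}{960\sqrt{\kappa_k}} .
\]
We choose $\kappa_k>\kappa_{k-1}$ recursively so that
\begin{equation}
 \label{eq:choice}
 w_{k,r}\le2^{-k}e^{-2\kappa_{k-1}}\quad(r=2,3),\qquad A(\kappa_k)\ge\frac12,\qquad \frac{g(s_k)}{s_k}\ge\frac k{z_k}.
\end{equation}
The first two conditions hold for all large $\kappa_k$, and the third holds for arbitrarily large $\kappa_k$ by the assumption on $g$.
Let $\sigma_{r,z}$ be the uniform distribution on the circle $\{(r\cos\phi,r\sin\phi,z):-\pi<\phi\le\pi\}$, and define
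\[
 \nu=\sigma_{1,0}+\sum_{k\ge1}\sum_{r=2,3}w_{k,r}\sigma_{r,z_k},\qquad \mu=\nu/\nu(\R^3).
\]
Then $1\le\nu(\R^3)\le3$, so the circle $\Gamma$ carrying $\sigma_{1,0}$ has $\mu(\Gamma)\ge1/3$.
By rotational symmetry, it suffices to consider $t=(1,0,0)^\top$.

Fix $k$, write $\kappa=\kappa_k$, and let $\theta_k=\kappa(1,0,-1/(2z_k))^\top$.
Under the measure $e^{\theta_k^\top x}\nu(dx)$, the circle $\Gamma$ has mass $b(\kappa)$, and the circle of radius $r$ at height $z_j$ has mass
\[
 w_{j,r}\,b(r\kappa)\exp\{-\kappa z_j/(2z_k)\}.
\]
This equals $b(\kappa)$ when $j=k$.
When $j\ne k$, it is at most $2^{-j}b(\kappa)$ by \eqref{eq:bessel} and \eqref{eq:choice}: for $j<k$ we use $z_j/z_k\ge4$, and for $j>k$ we use $\kappa_{j-1}\ge\kappa$.
The total mass is therefore at most $5b(\kappa)$.
Consequently, $\Gamma$ and the two circles at height $z_k$ each have probability at least $1/5$ under $P_{\theta_k}$, and
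\[
 f_{\theta_k}(t)\ge\frac{e^\kappa}{5b(\kappa)}\ge\frac{\sqrt\kappa}5 .
\]

It remains to bound $J(\theta_k)$ from below.
By reflection symmetry, $T_2$ has mean zero and is uncorrelated with $(T_1,T_3)$.
The contribution of $\Gamma$ gives $\Var(T_2)\ge A(\kappa)/(5\kappa)\ge1/(10\kappa)$.
The covariance matrix of $(T_1,T_3)$ dominates that of its conditional mean given the circle.
This conditional mean takes each of the values
\[
 v_1=(A(\kappa),0)^\top,\qquad v_2=(2A(2\kappa),z_k)^\top,\qquad v_3=(3A(3\kappa),z_k)^\top
\]
with probability at least $1/5$.
Applying \eqref{eq:pair} to it, we obtain
\[
 \Cov\{(T_1,T_3)^\top\}\succeq\frac1{25}\left\{(v_2-v_1)(v_2-v_1)^\top+(v_3-v_2)(v_3-v_2)^\top\right\}.
\]
The square root of the determinant of the right-hand side is $z_k\{3A(3\kappa)-2A(2\kappa)\}/25\ge z_k/50$.
Hence $J(\theta_k)\ge z_k/(50\sqrt{10\kappa})\ge6s_k$.
By the monotonicity of $g$ and \eqref{eq:choice},
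\[
 f_{\theta_k}(t)\,g(J(\theta_k)/6)\ge\frac{\sqrt{\kappa_k}}5\cdot\frac{ks_k}{z_k}=\frac k{4800}\to\infty. \qedhere
\]
\end{proof}

\end{document}
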